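\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\Op}{O_{\prec}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bu}{\mathbf u}
\newcommand{\tc}{\theta^{\circ}}
\newcommand{\sd}{\mathsf d}
\newcommand{\sm}{\mathsf m}
\newcommand{\sn}{\mathsf n}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\cc}{\mathsf c}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Global jump filters and efficient volatility estimation\\
for a diffusion hidden by exogenous jumps}
\author{Claude}
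\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary.}
A scalar diffusion with a strictly monotone parametric volatility function and an unobserved
initial state is contaminated by an independent L\'evy process. Only $n$ increments of the sum
over a fixed time interval are recorded. The small jumps are stable-like with index
$\beta\in(0,2)$, and symmetric up to a part of lower activity. Under smoothness and
identifiability conditions, we prove local asymptotic mixed normality with the scaling
$n^{-(4-\beta)/8}(\log n)^{(2-\beta)/8}$ and an explicit Fisher information. Thus the rate
$n^{-1/2}$ is lost even when the jumps are summable and their law is known. With a global jump
filter, we construct an estimator that attains the local asymptotic minimax bound for every
$\beta\in(0,2)$, without knowledge of $\beta$, the L\'evy measure or the drift.

\section{Introduction}

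We study real-valued processes $X$ and $Y$ satisfying
\begin{equation}\label{model}
Y_t=X_t+J_t,\qquad X_t=X_0+\int_0^tb(X_s)\,ds+\int_0^t\sigma(X_s,\theta)\,dw_s,\qquad t\in[0,1].
\end{equation}
Here $w$ is a standard Wiener process, $J$ is a L\'evy process without Gaussian part, and
$X_0,w,J$ are independent. The parameter ranges over a bounded open set
$\Theta\subset\mathbb R^{\mathsf p}$, and its true value is $\theta^*$. The data are the
increments $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$, $j=1,\dots,n$, where $t_j=jh$ and $h=1/n$. No value of
$X$ is observed. In particular, the initial level of $Y$ is not part of the data, as is natural
when the contamination started before the record.

When the state of the diffusion is observed, the theory is well developed. Without jumps,
estimation of $\theta$ at the rate $n^{-1/2}$ and its optimality were studied by Dohnal \cite{Do},
Genon-Catalot and Jacod \cite{GJ}, Gobet \cite{Go}, and Uchida and Yoshida \cite{UY}. Jumps can be
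removed by thresholds (Mancini \cite{Ma}, Shimizu and Yoshida \cite{SY}). Inatsugu and Yoshida
\cite{IY,IY2} introduced global jump filters, which treat each increment by reference to the whole
sample, and obtained efficient estimators under finitely active jumps. Eguchi and Masuda \cite{EM}
robustified the quasi-likelihood instead. For a constant volatility, A\"{\i}t-Sahalia and Jacod
\cite{AJ} showed that an added pure-jump L\'evy process with known law asymptotically costs no
Fisher information. If the jumps are unknown and only their $r$-th powers are summable, $1<r<2$,
then integrated volatility cannot be estimated uniformly faster than $(n\log n)^{-(2-r)/2}$ (Jacod
and Rei\ss\ \cite{JR}). More structure on the jumps restores the usual rate (Jacod and Todorov
\cite{JT}).

A diffusion with exogenous jump noise is the first example in \cite{IY}. However, the
quasi-likelihood of that paper evaluates $\sigma$ at $X_{t_{j-1}}$, so it requires the
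uncontaminated process to be observed too. Without that information, a filter must also
\emph{reconstruct the state}, and each of its mistakes remains in the argument of $\sigma$ at all
later times. Gonz\'alez C\'azares and Ivanovs \cite{GI} studied such a reconstruction for L\'evy
processes, by ranks and by thresholds, and found errors of polynomial order $n^{-(2-\beta)/4}$ for
jump index $\beta$. Their volatility is constant, so the errors do not feed back into its
estimation. For other kinds of hidden state the known rate is $n^{-1/4}$. See Gloter and Jacod
\cite{GlJ} for measurement errors, Hoffmann \cite{Ho} for stochastic volatility, and Liu \cite{Liu}
for the leverage under L\'evy jumps. We know of no earlier result on the optimal rate in
\eqref{model}.

This paper finds the optimal rate, the efficiency bound and an estimator attaining both. We assume
that $\sigma$ is smooth and strictly monotone in $x$, that $\theta$ is identifiable, and that the
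L\'evy density behaves like $A|x|^{-1-\beta}$ at the origin, with asymmetry allowed only in a less
active part. Then the model is locally asymptotically mixed normal (LAMN) with the scaling
\begin{equation}\label{rate}
r_n=n^{-(4-\beta)/8}(\log n)^{(2-\beta)/8}.
\end{equation}
The exponent runs from $1/2$ to $1/4$ as $\beta$ runs from $0$ to $2$. The lower bound holds when
the law of $J$ is known, and our estimator attains it without using that law. This is so even for
$\beta>4/3$, where the bias $n^{-(2-\beta)/2}$ due to undetected jumps exceeds $r_n$.

Here is a heuristic explanation, with logarithms ignored. The reconstruction error moves like a
Brownian motion of scale $\ep=n^{-(2-\beta)/4}$. In a window of length $\tau$ it moves by
$\ep\sqrt\tau$, whereas the squared increments locate the state to within $(n\tau)^{-1/2}$. The two
agree at $\tau=n^{-\beta/4}$. Information on $\theta$ comes from the response of the volatility to
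the movement of $X$ within such windows. Each window determines this response with error
$(n\tau^2)^{-1/2}$, and averaging over $1/\tau$ windows gives $r_n$. The same windows reveal the
quadratic variation of the reconstruction error. This is the quantity needed to remove the bias.

The paper is organized as follows. Section \ref{s:filter} gives the assumptions and the main
theorems, and introduces the filter. Section \ref{s:score} constructs a quasi-score function and
approximates it by a martingale. Section \ref{s:lamn} shows that the same martingale approximates
the exact score. The estimator is constructed in Section \ref{s:est}. These sections work with
bounded coefficients, and Section \ref{s:loc} completes the proofs by localization. Section
\ref{s:further} lists what remains open.

\section{Global filter for a hidden state}\label{s:filter}

\subsection{Model structure and assumptions}

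Let
\[
S=\sigma^2,\qquad a=\frac{\partial_xS}{S},\qquad g=\frac{\partial_\theta S}{\partial_xS},\qquad
g'=\partial_xg .
\]
A change $d\theta$ of the parameter has the same effect on $S$ as the change $g[d\theta]$ of the
state. Brackets denote the action of a multilinear form, and $\bu^{\otimes2}=\bu\otimes\bu$.

\begin{description}
\item[{[H1]}] (i) $\sigma$ is positive and $C^\infty$ on the product of $\mathbb R$ and a
neighborhood of $\bar\Theta$, and $\partial_xS$ never vanishes. The drift $b$ is locally Lipschitz,
and $X$ does not explode for any $\theta$.
(ii) $X_0$ has a $C^1$ density $p_0$ supported in a known compact interval $\mathcal X_0$.

\item[{[H2]}] $J=J'+J''$ for independent L\'evy processes $J'$ and $J''$. The process $J'$ is
symmetric and has no Gaussian part. Near the origin its L\'evy measure has a density equivalent to
$A|x|^{-1-\beta}$ as $x\to0$, where $A>0$ and $\beta\in(0,2)$. The process $J''$ is the sum of its
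jumps, and its L\'evy measure integrates $|x|^{\beta''}\wedge1$ for some $\beta''\in[0,\beta/2)$.

\item[{[H3]}] Almost surely under $\theta^*$,
\[
\chi_0:=\inf_{(\theta,x)\in(\bar\Theta\times\mathcal X_0)\setminus\{(\theta^*,X_0)\}}
\frac{\int_0^1\{S(x+X_t-X_0,\theta)-S(X_t,\theta^*)\}^2dt}{|\theta-\theta^*|^2+|x-X_0|^2}>0 .
\]
\end{description}

The function $b$, the density $p_0$ and the law of $J$ do not depend on $\theta$. No rate is
required in the equivalence in [H2]. The Fisher information will be
\begin{equation}\label{Gamma}
\Gamma=\frac{(2-\beta)^{\beta/4}}{4\sqrt A}\int_0^1
\big(|a|\,S^{(2+\beta)/4}\,(g')^{\otimes2}\big)(X_t,\theta^*)\,dt .
\end{equation}
It is a.s.\ positive definite under [H3]. Indeed, if $\Gamma[\bu^{\otimes2}]=0$ with $\bu\ne0$, then
$g(\cdot,\theta^*)[\bu]$ equals a constant $c$ on the range of $X$. The ratio in [H3] then tends to
zero along $(\theta^*+t\bu,X_0-tc)$ as $t\to0$.

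\begin{example}
Let $S(x,\theta)=e^{\theta x}$ with $\bar\Theta\subset(0,\infty)$, let $b=0$, and let $X_0$ satisfy
[H1](ii). Let $J$ be a symmetric stable or tempered stable process plus any compound Poisson
process. Then [H1]--[H3] hold, with $a=\theta$ and $g'=1/\theta$.
\end{example}

\subsection{Main results}

Let $P^n_\theta$ be the law of the data. We write $\to^{d_s}$ for stable convergence under
$\theta^*$, and $\zeta$ for a standard Gaussian vector independent of $(X_0,w,J',J'')$.

\begin{theorem}\label{t:lamn}
Suppose that {\rm[H1]--[H3]} hold. There are statistics $\Delta_n$ and $\Gamma_n$ such that, under
$\theta^*$ and for every bounded sequence $(\bu_n)$,
\[
\log\frac{dP^n_{\theta^*+r_n\bu_n}}{dP^n_{\theta^*}}
=\Delta_n[\bu_n]-\frac12\Gamma_n[\bu_n^{\otimes2}]+o_p(1),\qquad
\Gamma_n\to^p\Gamma,\qquad\Delta_n\to^{d_s}\Gamma^{1/2}\zeta .
\]
\end{theorem}

Let $\mathcal L\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. By the
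minimax theorem for LAMN experiments (Jeganathan \cite{Je}; see also \cite[Chapter 6]{LY}), every
sequence of estimators $\check\theta_n$ satisfies
\begin{equation}\label{minimax}
\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta^*|\le Cr_n}
E_\theta\big[\mathcal L\big(r_n^{-1}(\check\theta_n-\theta)\big)\big]
\ge E\big[\mathcal L(\Gamma^{-1/2}\zeta)\big].
\end{equation}

The estimators $\hat\theta_n$ and $\hat{\mathbb V}_n$ below are defined in Section \ref{s:est}.
They use only the data, the function $S$ and the sets $\Theta$ and $\mathcal X_0$.

\begin{theorem}\label{t:est}
Suppose that {\rm[H1]--[H3]} hold. Then
\[
r_n^{-1}(\hat\theta_n-\theta^*)=\Gamma^{-1}\Delta_n+o_p(1)\to^{d_s}\Gamma^{-1/2}\zeta ,
\]
and $\hat\theta_n$ attains equality in \eqref{minimax}.
\end{theorem}

The bias correction also recovers the realized variance of the hidden diffusion.

\begin{theorem}\label{t:iv}
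Suppose that {\rm[H1]--[H3]} hold. For every $\delta>0$,
\[
\hat{\mathbb V}_n-\sum_{j=1}^n(\Delta_jX)^2=O_p\big(n^{-1+3\beta/8+\delta}\big).
\]
In particular, if $\beta<4/3$, then $\sqrt n\,(\hat{\mathbb V}_n-\int_0^1S(X_t,\theta^*)dt)$ has
the same mixed normal limit as in the absence of jumps, with variance
$2\int_0^1S(X_t,\theta^*)^2dt$.
\end{theorem}

\subsection{The filter}

Any statistic whose formula is undefined is given a fixed default value. Let
$Z_j=h^{-1/2}\Delta_jY$, $\ell=(\log n)^{2/3}$, and
\[
N_n=\#\{j:|Z_j|>\log n\},\qquad \bar N=\exp\big(\ell\lfloor\ell^{-1}\log N_n\rfloor\big).
\]
Divide $\{1,\dots,n\}$ into $K=\lceil\bar N^{1/2}\rceil$ consecutive blocks $B_k$ whose sizes differ
by at most one. Block $k$ starts at time $T_k$ and lasts $\tau_k$. Let $\tau=1/K$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$. With $\xi\sim N(0,1)$, put
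\[
\psi_u(z)=z\,\chi(|z|-u),\qquad F_t(z)=E\big[\psi_{\log n}(z+\sqrt t\,\xi)^2\big]-t .
\]
For $k\ge2$, let $\hat S_k$ be the smallest $s\in[1/\ell,\ell]$ that equals the average of
$F_{\ell-s}(Z_j)$ over the last $\lceil\sqrt n\rceil$ indices before $B_k$. Its default value is
$1$. The threshold and the filtered increments are
\[
u_k=\big(\hat S_k\{2\log(n/\bar N)+\ell\}\big)^{1/2},\qquad
\psi_j=\sqrt h\,\psi_{u_k}(Z_j)\quad(j\in B_k).
\]
The filter is global because its level is set by the entire sample. The ratio $\bar N/n$ plays the
role of the cut-off ratio $\alpha$ in \cite{IY}, and $u_k\hat S_k^{-1/2}$ is to first order the
Gaussian quantile of that ratio. This choice of level comes from sparse mean estimation
\cite{DJHS,ABDJ}.

We also use three tail statistics. Let $\hat m_k$, $\hat q_k$ and $\hat p_k$ be the averages over
$j\in B_{k-1}$ of the values at $Z_j$ of, respectively,
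\begin{equation}\label{tails}
\psi_{u_k}^2-F_{\ell-\hat S_k},\qquad \tfrac12(\psi_{u_k}^2)''-1,\qquad 1-\psi_{u_k}' .
\end{equation}

\subsection{Conventions}\label{s:conv}

Until Section \ref{s:loc}, we assume [H1](ii), [H2] and the following condition.

\begin{description}
\item[{[B]}] For $\theta$ in a ball around $\theta^*$, $S$ and all its derivatives are bounded,
$\inf S>0$, $\partial_xS\ne0$, and $g(x,\theta)=0$ for $|x|\ge R$. The drift is
$b=\sigma\partial_x\sigma/2$. Moreover, $\bar N$ is replaced by a deterministic sequence in
$[n^{\beta/2}e^{-2\ell},n^{\beta/2}]$.
\end{description}

The data are generated under an arbitrary sequence $\tc=\theta^*+O(r_n)$, and an omitted parameter
means $\tc$. Under [B], $\int_{X_0}^{X_t}\sigma(y)^{-1}dy=w_t$. Thus all models live on one
probability space, and $X$ converges uniformly to the process for $\theta^*$. The filtration
$(\F_t)$ is generated by $(X_0,w,J',J'')$. We write $E_{j-1}=E[\,\cdot\,|\F_{t_{j-1}}]$ and
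\[
\xi_j=h^{-1/2}\Delta_jw,\qquad H_j=\xi_j^2-1,\qquad e_j=\Delta_jX-\psi_j,\qquad S_k=S(X_{T_k}).
\]
A tilde on $e_j$ or $\psi_j$ means centering by $E_{j-1}$. Let
\[
\ep=(h\log n)^{(2-\beta)/4},\qquad \kappa_n=\ep/\sqrt h,\qquad
v(s)=2A(2-\beta)^{-\beta/2}s^{1-\beta/2}.
\]
Then $r_n^2=\ep\sqrt h=h\kappa_n$ and $\kappa_n\tau\to\infty$. Writing $\approx$ for equality up to
a factor $n^{o(1)}$, we have
\begin{equation}\label{scales}
\tau\approx n^{-\beta/4},\qquad\ep\approx\sqrt h/\tau,\qquad
r_n\approx\ep\sqrt\tau\approx\sqrt{h/\tau}.
\end{equation}
The letter $c$ denotes a small positive constant that may change.

An event is \emph{overwhelming} if its complement has probability $O(n^{-L})$ for every $L$. We
write $U\prec b_n$, or $U=\Op(b_n)$, if $|U|\le n^{o(1)}b_n$ on an overwhelming event, uniformly in
the indices involved. Bounds on conditional moments are also understood to hold on such events.
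The variables whose moments we estimate have polynomially bounded moments of all orders, so
exceptional events can be ignored. We use three standard facts.

\begin{description}
\item[(R1)] A martingale with increments $\prec b_n$ and predictable variation $\prec(b_n')^2$ has
maximum $\prec b_n+b_n'$. This is the Burkholder--Rosenthal inequality.
\item[(R2)] Suppose $U$ depends on a finite-dimensional parameter, with polynomially bounded range
and Lipschitz constant. A bound $U\prec b_n$ valid uniformly for fixed parameter values then holds
for all values at once, by a union bound over a net.
\item[(R3)] Let $\alpha_j,\alpha_j'$ be martingale differences with conditional variances at most
one, and let $k_{ij}$ be measurable at the initial time. Then
$\sum_{i\ne j}k_{ij}\alpha_i\alpha_j'$ has conditional mean zero and conditional second moment at
most $2\sum k_{ij}^2$. For vector martingale differences $\mathbf z_j$ with conditional covariance
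$\mathrm{Id}+o(1)$, the conditional second moment of $\sum_{i<j}k_{ij}[\mathbf z_i,\mathbf z_j]$ is
$(1+o(1))\sum|k_{ij}|^2$. Both follow by applying orthogonality twice to each triangular sum.
\end{description}

\subsection{Global filtering lemmas}

Let $z=h^{-1/2}J_h$ be independent of $\xi$. Call $(s,u)$ \emph{admissible} if $s$ lies in a fixed
compact subset of $(0,\infty)$, $u>0$, and $u^2/s-(2-\beta)\log n\in[\ell/2,6\ell]$. Put
\[
Z=\sqrt s\,\xi+z,\qquad \mathfrak e=\sqrt s\,\xi-\psi_u(Z),\qquad
\mu_u(s)=E[\psi_u(Z)^2],\qquad p_u(s)=E[1-\psi_u'(Z)].
\]
Gaussian integration by parts gives $E[\sqrt s\,\xi\mathfrak e]=sp_u(s)$. Hence
\begin{equation}\label{stein}
E[\mathfrak e^2]=\mu_u(s)-s+2sp_u(s),\qquad E[\psi_u(Z)\mathfrak e]=-\{\mu_u(s)-s+sp_u(s)\}.
\end{equation}
Part (c) of the next lemma says that the filter reconstructs an increment as well as the Bayes
rule does, to first order.

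\begin{lemma}\label{l:gauss}
The following statements hold, the last three uniformly in admissible $(s,u)$.
\begin{description}
\item[(a)] $P[|z|>y]\le Ch^{1-\beta/2}y^{-\beta}$ for $0<y\le h^{-1/2}$. Moreover,
$P[|z|>y]\sim(2A/\beta)h^{1-\beta/2}y^{-\beta}$ uniformly in $1\le y\le\log^2n$.
\item[(b)] $E[(1+\xi^2)1_{\{|Z|>u-1\}}]\le Ch^{1-\beta/2}=o(\ep^2)$.
\item[(c)] $E[\mathfrak e^2]\sim\ep^2v(s)$ and $E[\Var(\sqrt s\,\xi\,|\,Z)]\sim\ep^2v(s)$.
\item[(d)] $\mu_u(s)-s$, $p_u(s)$ and their first two $s$-derivatives are $\prec\ep^2$.
\end{description}
\end{lemma}

\begin{proof}
(a) Let $\pi=h^{1-\beta/2}y^{-\beta}$ and split the jumps of $J'$ at the size $\eta y\sqrt h$, where
$0<\eta\le1$. The number of larger jumps in $[0,h]$ is Poisson with mean $O(\eta^{-\beta}\pi)$. The
sum of the smaller ones, divided by $y\sqrt h$, is centered, with variance $O(\pi)$ and fourth
moment $O(\eta^{4-\beta}\pi+\pi^2)$. By subadditivity,
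\begin{equation}\label{Jpp}
E\big[(|J_h''|/x)\wedge1\big]\le Chx^{-\beta''}\qquad(0<x\le1).
\end{equation}
Taking $\eta=1$ proves the upper bound. In the second range $\pi\to0$, so two larger jumps occur
with probability $o(\pi)$. The equivalence follows by letting $n\to\infty$ and then $\eta\to0$.
Integration of the tail also gives, for $y\to\infty$ with $y\le\log^2n$,
\begin{equation}\label{trunc}
E[z^21_{\{|z|\le y\}}]\sim\frac{2A}{2-\beta}h^{1-\beta/2}y^{2-\beta}.
\end{equation}
For $y\sim u$ the right-hand side is equivalent to $\ep^2v(s)$.

(b) The event implies $|z|>1$ or $\xi^2>(u-2)^2/s\ge(2-\beta)\log n+\ell/4$. Apply (a) and the
Gaussian tail bound.

(c) With $\bar\chi=\chi(|Z|-u)$ we have $\mathfrak e=(1-\bar\chi)\sqrt s\,\xi-\bar\chi z$. The first
term is $o(\ep)$ in $L^2$ by (b). Moreover
$1_{\{|z|\le u-\sqrt s|\xi|\}}\le\bar\chi\le1_{\{|z|\le u+1+\sqrt s|\xi|\}}$. So \eqref{trunc} and
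dominated convergence in $\xi$ give the first equivalence.

Let $\hat z(Z)=E[z|Z]$. The second quantity is the risk $E[(z-\hat z(Z))^2]$, and it is at most
$E[\mathfrak e^2]\le C\ep^2$. Let $D=\{|\hat z|\ge2\}$. Since $P[|z|\le1]\to1$, there is
$z_0\in[-1,1]$ with $P[z_0+\sqrt s\,\xi\in D]\le2C\ep^2$. By the Neyman--Pearson lemma,
\[
P[y+\sqrt s\,\xi\in D]\le\mathcal N\big(\mathcal N^{-1}(2C\ep^2)+|y-z_0|/\sqrt s\big),
\]
where $\mathcal N$ is the standard normal distribution function. As
$\mathcal N^{-1}(2C\ep^2)\sim-u/\sqrt s$, this tends to zero uniformly in $|y|\le(1-\eta)u$. The
risk is therefore at least $(1-o(1))E[(|z|-2)_+^21_{\{|z|\le(1-\eta)u\}}]$. Use \eqref{trunc} and
let $\eta\to0$.

(d) We have $\partial_sE[f(Z)]=\frac12E[f''(Z)]$. Thus $\mu_u'-1$, $p_u$ and their derivatives are
expectations of functions bounded by a power of $\log n$ and vanishing on $[-u,u]$. Apply (b). For
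$\mu_u(s)-s$ use \eqref{stein}.
\end{proof}

Let $\Psi_n(s)=E[\psi_{\log n}(\sqrt s\,\xi+z)^2]$. By (a), $\Psi_n(0)\prec\ep^2$. The event
$\sqrt{2\ell}\,|\xi|\le\frac12\log n$ is overwhelming, so the argument for (d) gives
$\Psi_n'-1\prec\ep^2$ on $[0,2\ell]$. We can therefore define a number $\rho_n\prec\ep^2$ by
\[
\Psi_n(\ell-\rho_n)=\ell .
\]
It depends only on the law of $J$, and represents the variance of the jumps that cannot be seen.
For use in proofs only, put $\hat S_1=S_1+\rho_n$. This defines $\psi_j$ on the first block.

\begin{lemma}\label{l:aux}
For $k\ge2$, we have $\hat S_k=S_k+\rho_n+\Op(n^{-1/4})$. Up to errors $\Op(\ep r_n)$,
\[
\hat m_k=\mu_{u_k}(S_k)-S_k-\rho_n,\qquad\hat q_k=\mu_{u_k}'(S_k)-1,\qquad\hat p_k=p_{u_k}(S_k).
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{euler}
h^{-1/2}\Delta_jX=\sigma(X_{t_{j-1}})\xi_j+\Op(\sqrt h).
\end{equation}
On the window defining $\hat S_k$, $X$ moves by $\Op(n^{-1/4})$. By (R1) and (R2), the average of
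$F_t(Z_j)+t$ is $\Psi_n(S_k+t)+\Op(n^{-1/4})$, uniformly in $t\in[0,\ell]$. So the equation for
$\hat S_k$ has a solution, and every solution satisfies
$\Psi_n(S_k+\ell-s)=\ell+\Op(n^{-1/4})$. This proves the first claim. It follows that
$(S(X_t),u_k)$ is admissible throughout blocks $k-1$ and $k$ on an overwhelming event.

The functions in \eqref{tails} and their derivatives are bounded by a power of $\log n$, and are
$O(n^{-L})$ on $[-u_k,u_k]$. Apply Lemma \ref{l:gauss}(b) and (R1) for fixed values of
$(u_k,\hat S_k)$, and then (R2). Each average differs from its compensator by
$\Op(\ep\sqrt{h/\tau}+h/\tau)=\Op(\ep r_n)$. In the compensator, \eqref{euler} costs
$\Op(\sqrt h\,\ep^2)$, and freezing the volatility at $S_k$ costs
$\Op(\ep^2\sqrt\tau)=\Op(\ep r_n)$. Finally, for $t=\ell-\hat S_k$,
\[
\Psi_n(S_k+t)-t=S_k+\rho_n+\Op(\ep^2n^{-1/4}),
\]
since $\Psi_n(s)-s$ has derivative $\prec\ep^2$ and equals $\rho_n$ at $s=\ell-\rho_n$. As
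$n^{-1/4}\le\sqrt\tau$, the proof is complete.
\end{proof}

\begin{lemma}\label{l:step}
Let $j\in B_k$, $s=S(X_{t_{j-1}})$ and $u=u_k$. Then $|\psi_j|+|e_j|\prec\sqrt h$, and:
\begin{description}
\item[(a)] $E_{j-1}[e_j]\prec h\ep n^{-c}$.
\item[(b)] $E_{j-1}[\psi_j^2]$, $E_{j-1}[e_j^2]$ and $E_{j-1}[\psi_je_j]$ equal $h\mu_u(s)$,
$hE[\mathfrak e^2]$ and $hE[\psi_u(Z)\mathfrak e]$, respectively, up to $\Op(h^{3/2}\ep)$.
\item[(c)] $E_{j-1}[e_j\xi_j]$ and $E_{j-1}[e_jH_j]$ are $\prec\sqrt h\,\ep^2$.
\item[(d)] $E_{j-1}[\psi_j^3]$ and $E_{j-1}[\psi_j^2e_j]$ are $\prec h^2$.
\end{description}
\end{lemma}

\begin{proof}
The $x$-derivative of $x-\psi_u(x+z)$ vanishes for $|x+z|\le u$. So \eqref{euler} gives
\[
h^{-1/2}e_j=\mathfrak e+\Op(\sqrt h)1_{\{|Z|>u-1\}},
\]
where $\mathfrak e$ and $Z$ are formed from $\xi_j$ and $h^{-1/2}\Delta_jJ$. Next, let $f$ be odd,
with $f$ and $f'$ bounded by a power of $\log n$. The symmetry of $J'$ and \eqref{Jpp} give
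$E[f(Z)]\prec h^{1-\beta''/2}$. Taking $f=\psi_u$ proves (a), because $\beta''<\beta/2$. Taking
$f=\psi_u^3$ and $f=(\psi_u^2)'$ proves (d), because
$E[\psi_u(Z)^2\sqrt s\,\xi]=sE[(\psi_u^2)'(Z)]$.

For (b), the display shows that $E_{j-1}[e_j^2]$ and $E_{j-1}[e_j\Delta_jX]$ have their Gaussian
values up to $\Op(h^{3/2}\ep)$. Also $E_{j-1}[(\Delta_jX)^2]=hs+O(h^2)$ by It\^o's formula. Now use
$\psi_j=\Delta_jX-e_j$. For (c), use $E[\mathfrak e\xi]=\sqrt s\,p_u(s)$ and
$E[\mathfrak e(\xi^2-1)]=\sqrt s\,E[\xi(1-\psi_u'(Z))]$.
\end{proof}

By (R1), partial sums within a block satisfy $\sum e_j\prec\ep\sqrt\tau$ and
$\sum\psi_j\prec\sqrt\tau$.

\section{Quasi-score function}\label{s:score}

\subsection{Construction}

We treat $\rho_n$ as an additional unknown. Given trial values $(\theta,\rho)$ and $k\ge2$,
reconstruct the state on block $k$ by
\[
s_k=\hat S_k-\rho,\qquad S(\hat x_k,\theta)=s_k,\qquad
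\hat X_j=\hat x_k+\sum_{i\in B_k,\,i\le j}\psi_i .
\]
The empty sum gives the value at $T_k$. For $j\in B_k$, define the residual
\begin{gather*}
y_j=f_{j-1}\Big\{h^{-1}\psi_j^2-\hat S_k-\hat m_k-(1+\hat q_k)\big(S(\hat X_{j-1},\theta)-s_k\big)\Big\},\\
f_{j-1}=\big\{(1+\hat q_k)\,\partial_xS(\hat X_{j-1},\theta)\big\}^{-1}.
\end{gather*}

For $\kappa>0$ let $G(t)=e^{-\kappa|t|}/(2\kappa)$. With time measured from $T_k$, let
\[
G^\pm(t,s)=\sum_{l\in\mathbb Z}\big\{G(t-s+2l\tau_k)\pm G(t+s+2l\tau_k)\big\}.
\]
These are the Neumann ($+$) and Dirichlet ($-$) Green functions of $\kappa^2-\partial_t^2$ on the
block. For $\kappa\tau_k\ge1$, $t\ne s$ and $l\ge0$, the series gives
\begin{gather}
\kappa|(\kappa\partial_\kappa)^lG^\pm|+|(\kappa\partial_\kappa)^l\partial_tG^\pm|
\le C_le^{-\kappa|t-s|/2},\label{G1}\\
\kappa|G^\pm-G(t-s)|+|\partial_tG^\pm-G'(t-s)|
\le C\big(e^{-\kappa(t+s)}+e^{-\kappa(2\tau_k-t-s)}\big).\label{G2}
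\end{gather}
The squares of the right-hand sides have double integrals $O(\tau/\kappa)$ and $O(\kappa^{-2})$.
Hence boundary effects are negligible in (R3) when $\kappa\tau\to\infty$.

Let $\hat\beta=2\log N_n/\log n$ and
\[
\hat v(s)=\hat\beta(2-\hat\beta)^{-\hat\beta/2}\,hN_n(\log n)^{1+\hat\beta/2}s^{1-\hat\beta/2}.
\]
On an overwhelming event $\max_j|\Delta_jX|\le\sqrt h(\log n)^{3/4}$. So Lemma \ref{l:gauss}(a) and
binomial concentration give $N_n\sim(2A/\beta)n^{\beta/2}(\log n)^{-\beta}$ in probability.
Therefore
\begin{equation}\label{lambda}
\hat v(s)=\ep^2\hat\lambda_1s^{\hat\lambda_2},\qquad
\hat\lambda\to^p\lambda^*=\big(2A(2-\beta)^{-\beta/2},\,1-\beta/2\big).
\end{equation}
On block $k$ take $\kappa=|a(\hat x_k,\theta)|\{\hat v(s_k)/(2h)\}^{1/2}$. Write $G_{ji}$ for the
value of $G^-$ at the times $(t_j,t_i)$, and put
\[
\nabla G_{ji}=G_{j-1,i}-G_{ji},\qquad Q_k[y]=\sum_{i,j\in B_k}\nabla G_{ji}\psi_iy_j,\qquad
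\Lambda_k=h\sum_{j\in B_k}G_{jj}.
\]
The quasi-score and the quasi-information are
\begin{align*}
\mathbb U_n(\theta,\rho)&=\frac1{2h}\sum_{k\ge2}(a^2g')(\hat x_k,\theta)
\big\{Q_k[y]+\Lambda_k(\rho+\hat m_k+s_k\hat p_k)\big\},\\
\mathbb I_n(\theta,\rho)&=\frac1{2h}\sum_{k\ge2}\big(a^2(g')^{\otimes2}\big)(\hat x_k,\theta)\,s_k\Lambda_k .
\end{align*}

\subsection{Stochastic expansion}

Let $M_n=\sum_{k=1}^KM_{n,k}$, where
\begin{equation}\label{M}
M_{n,k}=\frac{r_n}{2\sqrt h}\,a^2\sigma g'\sum_{i\ne j\in B_k}\xi_i
\Big\{G(t_j-t_i)\tilde e_j-\frac haG'(t_j-t_i)H_j\Big\}.
\end{equation}
Here $a,\sigma,g'$ are evaluated at $X_{T_k}$, and $G$ has the parameter
\begin{equation}\label{kappa}
\kappa=|a(X_{T_k})|\,\{v(S_k)/2\}^{1/2}\kappa_n .
\end{equation}
This is of order $\kappa_n$ whenever $g'(X_{T_k})\ne0$. By (R3), the $M_{n,k}$ are martingale
differences with second moments $O(\tau)$. Hence $M_n$ is bounded in $L^2$.

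Fix $c_1\in(0,1/4)$, and write
\[
\sd=|\theta-\tc|+|\rho-\rho_n|,\qquad \omega=|\rho-\rho_n|+n^{-c}\big(r_n+|\theta-\tc|\big),
\]
where $c>0$ is sufficiently small in terms of $c_1,\beta,\beta''$.

\begin{theorem}\label{t:exp}
For every $\delta>0$, uniformly in $\sd\le n^{-c_1}$,
\begin{gather*}
r_n^2\mathbb I_n(\theta,\rho)=\Gamma+o_p(1),\\
r_n\mathbb U_n(\theta,\rho)=M_n+r_n\mathbb I_n(\theta,\rho)[\tc-\theta]+o_p(1)+O_p(n^\delta)\,\omega/r_n .
\end{gather*}
\end{theorem}

\subsection{Proof of Theorem \ref{t:exp}}\label{s:proofexp}

Fix a large $R'$. Discard block $k$ if $|X_{T_k}|>R'$ or if a bound of Lemma \ref{l:aux} fails.
Replace $1/\partial_xS$ outside a large compact set so that it is bounded with all derivatives.
These adapted modifications alter the statistics with arbitrarily small probability, and they
provide the moment bounds required in Section \ref{s:conv}. Let
$\vartheta_j=h^{-1}(\psi_j^2-E_{j-1}[\psi_j^2])$. Sums over $i$ and $j$ run through $B_k$.

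\begin{lemma}\label{l:y}
There is $y^0_k\prec n^{-1/4}+\sd$, not depending on $j\in B_k$, such that
\[
y_j=y_k^0+f_{j-1}\vartheta_j+\sum_{i<j}\tilde e_i+g'(\hat x_k,\theta)[\tc-\theta]\sum_{i<j}\psi_i
+\Op(\sqrt\tau\,\omega).
\]
\end{lemma}

\begin{proof}
Use Lemma \ref{l:step}(b), and expand $\mu_{u_k}$ at $S_k$ with Lemmas \ref{l:gauss}(d) and
\ref{l:aux}. This gives
\[
y_j=f_{j-1}\vartheta_j+
\frac{S(X_{t_{j-1}},\tc)-S(\hat X_{j-1},\theta)}{\partial_xS(\hat X_{j-1},\theta)}
+f_{j-1}c_k+\Op(\ep r_n\sqrt\tau),
\]
where
\begin{align*}
c_k&=\mu_{u_k}(S_k)-\hat S_k-\hat m_k-(1+\hat q_k)(S_k-s_k)\\
&=\rho_n-\rho-\hat q_k(S_k-s_k)+\Op(\ep r_n)\prec\omega .
\end{align*}
The factor $f_{j-1}$ varies by $\Op(\sqrt\tau)$ on the block, so $f_{j-1}c_k$ is constant up to the
allowed error.

The difference $D_j=X_{t_j}-\hat X_j$ has increments $e_j$, and its initial value is
$\prec d_0:=n^{-1/4}+\sd$. By Taylor's formula, the fraction equals
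$D_{j-1}+g(\hat X_{j-1},\theta)[\tc-\theta]$ plus a quadratic form in $(D_{j-1},\tc-\theta)$. The
coefficients of that form are bounded and vary by $\Op(\sqrt\tau)$ on the block. So the form varies
by
\[
\Op\big(d_0^2\sqrt\tau+d_0\ep\sqrt\tau+\ep^2\tau\big)=\Op(\sqrt\tau\,\omega),
\]
because $n^{-1/2}\approx r_n\sqrt\tau$ and $n^{-1/4}\ep=r_n\sqrt\ep$. Linearizing $g$ at $\hat x_k$
costs $\Op(\tau|\theta-\tc|)$. Centering the $e_i$ costs
$\Op(\tau\ep n^{-c})=\Op(\sqrt\tau\,r_nn^{-c})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exp}]
By \eqref{G2}, $\Lambda_k\sim\tau_k/(2\kappa)$. So $r_n^2\mathbb I_n$ is, up to $o_p(1)$, a Riemann
sum for
\begin{equation}\label{Gamma2}
\int_0^1\frac{|a|S(g')^{\otimes2}}{2\sqrt{2v(S)}}(X_t,\theta^*)\,dt=\Gamma .
\end{equation}

For the second claim, replace $\hat\lambda$ in \eqref{lambda} by a parameter $\lambda$ near
$\lambda^*$. By (R2), the bounds $\prec$ below hold simultaneously in $(\theta,\rho,\lambda)$. By
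\eqref{scales}, an error $\Op(\tau^2\omega)$ in each $Q_k$ contributes $\Op(\omega/r_n)$ to
$r_n\mathbb U_n$. Errors that are martingale differences in $k$ gain a further factor $\sqrt\tau$.

Since $G^-$ vanishes at both ends of the block, summation by parts gives
\[
Q_k[1]=0,\qquad Q_k\Big[\Big(\sum_{i<j}\alpha_i\Big)_j\Big]=\sum_{i,j}G_{ji}\psi_i\alpha_j .
\]
Also $\sum_i\nabla G_{ji}\psi_i\prec h\sqrt\tau$, so $Q_k[y]\prec\tau^{3/2}\max_j|y_j|$ for any array
$y$. Lemma \ref{l:y} yields
\begin{equation}\label{Q}
Q_k[y]=\sum_{i,j}\psi_i\big\{\nabla G_{ji}f_{j-1}\vartheta_j+G_{ji}\tilde e_j\big\}
+g'(\hat x_k,\theta)[\tc-\theta]\sum_{i,j}G_{ji}\psi_i\psi_j+\Op(\tau^2\omega).
\end{equation}

\emph{Diagonal terms.} We have $|\nabla G_{ji}|\le Ch$ and $G_{ji}\prec\tau$. Lemma \ref{l:step}
gives $E_{j-1}[\psi_j\vartheta_j]\prec h$. With (R1), \eqref{stein} and Lemma \ref{l:aux}, we get
\begin{gather*}
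\sum_j\nabla G_{jj}f_{j-1}\psi_j\vartheta_j\prec h\sqrt\tau\approx\tau^2\ep r_n,\qquad
\sum_jG_{jj}\psi_j^2=\Lambda_ks_k+\Op(\tau^2n^{-c}),\\
\sum_jG_{jj}\psi_j\tilde e_j=-\Lambda_k(\rho+\hat m_k+s_k\hat p_k)+\Op(\tau^2\omega).
\end{gather*}
In the last sum the martingale part is $\prec\tau\sqrt h\,\ep\sqrt\tau\approx\tau^2\ep r_n$. The
second sum produces $\mathbb I_n[\tc-\theta]$, and the last cancels the correction in
$\mathbb U_n$.

\emph{Off-diagonal terms.} Write $\psi_i=\tilde\psi_i+hb(X_{T_k})+\Op(hn^{-c})$. For each $i$, the
sum over $j\ne i$ of the braces in \eqref{Q} is $\prec\tau r_n$. So the last part of $\psi_i$
contributes $\Op(\tau^2r_nn^{-c})$. The middle part contributes a martingale difference in $k$ of
size $\Op(\tau^2r_n)$. Similarly, $\sum_{i\ne j}G_{ji}\psi_i\psi_j$ is a martingale difference of
size $\Op(\tau^2)$ plus $\Op(\tau^{5/2})$. Consequently
\[
r_n\mathbb U_n=W_n(\theta,\rho,\lambda)+r_n\mathbb I_n[\tc-\theta]+\Op(\omega/r_n),
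\]
where
\[
W_n=\frac{r_n}{2h}\sum_{k\ge2}(a^2g')(\hat x_k,\theta)\sum_{i\ne j}\tilde\psi_i
\big\{\nabla G_{ji}f_{j-1}\vartheta_j+G_{ji}\tilde e_j\big\}.
\]

The conditional variances of $\tilde\psi_i$, $\vartheta_j$ and $\tilde e_j$ are $O(h)$, $O(1)$ and
$O(h\ep^2)$. By (R3) and \eqref{G1},
\[
E|W_n|^2\le C\frac{r_n^2}{h^2}K
\Big(\frac{h\tau}{\kappa_n}+\frac{\ep^2\tau}{\kappa_n^3}\Big)+o(1)=O(1).
\]
The same bound holds for every derivative of $W_n$ on a small fixed ball around
$(\theta^*,0,\lambda^*)$. By Sobolev's inequality, $W_n$ has Lipschitz constant $O_p(1)$ there.
Thus $W_n(\theta,\rho,\hat\lambda)=W_n(\tc,\rho_n,\lambda^*)+o_p(1)$ uniformly.

At $(\tc,\rho_n,\lambda^*)$ we have $\hat x_k-X_{T_k}\prec n^{-1/4}$. The martingale differences
$h^{-1/2}\tilde\psi_i-\sigma(X_{T_k})\xi_i$ and $f_{j-1}\vartheta_j-H_j/a(X_{T_k})$ have conditional
variances $o(1)$. By \eqref{G2} and $\kappa_nh\to0$, the kernels $G_{ji}$ and $\nabla G_{ji}$ may be
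replaced by $G(t_j-t_i)$ and $-hG'(t_j-t_i)$. One more use of (R3) gives
$W_n(\tc,\rho_n,\lambda^*)=M_n+o_p(1)$.
\end{proof}

\subsection{Limit theorem}

\begin{proposition}\label{p:clt}
If $\tc=\theta^*$, then $M_n\to^{d_s}\Gamma^{1/2}\zeta$.
\end{proposition}

\begin{proof}
By Lemmas \ref{l:gauss} and \ref{l:step}, the vectors
$\mathbf z_j=(\xi_j,\,H_j/\sqrt2,\,\tilde e_j/\{h\ep^2v(S_k)\}^{1/2})$ have conditional covariance
$\mathrm{Id}+o(1)$. We have $h\ep^2v(S_k)=2h^2\kappa^2/a^2$ and
$\kappa^2G(t)^2+G'(t)^2=\frac12e^{-2\kappa|t|}$. Thus (R3) gives
\[
E[M_{n,k}^{\otimes2}|\F_{T_k}]
=\frac{r_n^2a^2S(g')^{\otimes2}}{2h}\,\frac{\tau_k}{2\kappa}+o(\tau).
\]
The partial sums converge to the corresponding partial integrals in \eqref{Gamma2}. Two uses of
(R1) give $M_{n,k}\prec\sqrt\tau$, so $\sum_kE|M_{n,k}|^4\to0$.

By the stable limit theorem for martingale arrays \cite[Theorem 2.2.15]{JP}, it remains to show
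that the summed conditional covariances with $w$ and with bounded martingales tend to zero. By
martingale representation and approximation with simple integrands, it suffices to consider $w$
and compensated counting processes $N$ of jumps in sets bounded away from zero. Write
$M_{n,k}=\sum_j\mathbf a_j[\mathbf z_j]$, where $\mathbf a_j$ is linear in the earlier $\mathbf z_i$
and has conditional mean zero given $\F_{T_k}$. We have
\[
E_{j-1}[\mathbf z_j\Delta_jw]=\sqrt h\,\{(1,0,0)+o(1)\},\qquad
E_{j-1}[\mathbf z_j\Delta_jN]=\Op(h/\ep)=o(\sqrt h).
\]
The constant part contributes nothing. The rest is $o(\tau)$ per block by the Cauchy--Schwarz
inequality.
\end{proof}

\section{Local asymptotic mixed normality}\label{s:lamn}

Let $p^n_\theta$ be the Lebesgue density of the data. Define
\[
\Delta_n=r_n\mathbb U_n(\theta^*,\rho_n),\qquad\Gamma_n=r_n^2\mathbb I_n(\theta^*,\rho_n).
\]

\begin{theorem}\label{t:L1}
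For every $C>0$ and every bounded sequence $(\bu_n)$,
\begin{equation}\label{L1}
\int_{\{|\Delta_n|+|\Gamma_n|\le C\}}
\Big|p^n_{\theta^*+r_n\bu_n}\,e^{-\Delta_n[\bu_n]+\Gamma_n[\bu_n^{\otimes2}]/2}-p^n_{\theta^*}\Big|\to0 .
\end{equation}
\end{theorem}

The score of the data is the conditional expectation of the score of the complete model
\cite{Lo}. The latter has order $\sqrt n$, which is much larger than $1/r_n$. We reduce it by moving
the hidden path together with $\theta$ while the data stay fixed. Integration by parts is a
familiar tool for scores of diffusions \cite{Go}. Here it is applied to the sizes of a thin family
of jumps. In this section $\bu=\bu_n$, and $g$ stands for the scalar function $g[\bu]$.

\subsection{A representation of the score}

Let $\delta_0=\beta(2-\beta)/40$, $\delta_1=\delta_0/10$ and $\sm=\lceil n^{\delta_0}\rceil$. Then
\begin{equation}\label{small}
\sm^2(\ep+\sqrt\tau)\le n^{-c}
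\end{equation}
for large $n$. Divide each block into $\sm$ \emph{cells} $I$ whose sizes differ by at most one. The
duration of $I$ is $|I|\sim\tau/\sm$, and $\F_I$ is the $\sigma$-field at its left end.

The measure $n^{\beta/2-\delta_1}N(0,h)$ has density at most $Cn^{-\delta_1}|x|^{-1-\beta}$. So it is
dominated by the L\'evy measure of $J'$ on a fixed neighborhood of zero. Its mass outside that
neighborhood is $O(e^{-cn})$. We add this remainder to the L\'evy measure. This changes every
$P^n_\theta$ by $O(e^{-cn})$ in total variation, and does not affect \eqref{L1}. Then $J=J^0+J^1$
with independent summands, where $J^1$ is compound Poisson with intensity $n^{\beta/2-\delta_1}$
and $N(0,h)$ jumps. We include both summands in the filtration. Lemma \ref{l:gauss} also holds for
$J^0$, since the density in [H2] has only been multiplied by $1+O(n^{-\delta_1})$.

Let $\sn_j$ be the number of jumps of $J^1$ in step $j$, and let $\gamma_j=\Delta_jJ^1$. Call $j$
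\emph{marked} if $\sn_j\ge1$. The number $\sn_I$ of marks in a cell is of order
$n^{\beta/2-\delta_1}|I|$ on an overwhelming event. Given $(\sn_j,\Delta_jJ^0)_j$, the joint density
of $X_0$, the marked $\gamma_j$ and the data is
\begin{equation}\label{joint}
p_0(X_0)\prod_jp_\theta(X_{t_{j-1}},X_{t_j})\prod_{j\text{ marked}}\phi(\gamma_j;0,\sn_jh).
\end{equation}
Here $\phi(\cdot\,;0,s)$ is the $N(0,s)$ density,
$X_{t_j}=X_0+\sum_{i\le j}(\Delta_iY-\Delta_iJ^0-\gamma_i)$, and
\[
p_\theta(x,x')=\sigma(x',\theta)^{-1}\phi\Big(\int_x^{x'}\sigma(y,\theta)^{-1}dy;\,0,h\Big).
\]
At $(X_{t_{j-1}},X_{t_j},\tc)$, put
\[
\sA_j=\partial_\theta\log p_\theta[\bu],\qquad\sB_j=(\partial_x+\partial_{x'})\log p_\theta,\qquad
\sC_j=\partial_{x'}\log p_\theta+\frac{\gamma_j}{\sn_jh},
\]
the last for marked $j$. These are martingale differences, also given $(\sn_j)_j$. Differentiation
gives, with coefficients evaluated at $X_{t_{j-1}}$,
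\begin{equation}\label{ABC}
\sA_j=\frac{ag}2H_j+\Op(\sqrt h),\quad\sB_j=\frac a2H_j+\Op(\sqrt h),\quad
\sC_j=-\frac{\Delta_jX}{hS}+\frac{\gamma_j}{\sn_jh}+\Op(1).
\end{equation}

We now define the displacement $\varphi_j$ of $X_{t_j}$. Let $\varphi_0=-g(X_0)$. Suppose
$\varphi$ has been defined up to time $T_k$, and let $\varpi_k$ be its value there plus
$g(X_{T_k})$. For cells $I,I'$ of block $k$, put
\[
\pi_{II'}=\kappa^2\int_IG^+(t,s_{I'})\,dt,\qquad
\Phi_I=-\frac{\varpi_k}{\sm}-g'(X_{T_k})\sum_{I'\ne I}\pi_{II'}\sum_{i\in I'}\psi_i .
\]
Here $s_{I'}$ is the left end of $I'$, and $\kappa$ is given by \eqref{kappa}. The weights are needed
only if $g'(X_{T_k})\ne0$. They then satisfy
\begin{equation}\label{pi}
\sum_I\pi_{II'}=1,\qquad0\le\pi_{II'}\le C\kappa_n\tau/\sm\prec1/\sm .
\end{equation}
Let $\varphi$ increase by $\Phi_I/\sn_I$ at each mark of $I$ and be constant elsewhere.

We have $\varpi_1=0$. On the overwhelming event that every cell has a mark,
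\begin{equation}\label{mismatch}
\varpi_{k+1}=g(X_{T_{k+1}})-g(X_{T_k})-g'(X_{T_k})\sum_I(1-\pi_{II})\sum_{i\in I}\psi_i
\prec\tau+\ep\sqrt\tau+\frac{\sqrt\tau}{\sm}\prec\frac{\sqrt\tau}{\sm}.
\end{equation}

Let $\bar\sC_I$ be the average of $\sC_j$ over the marks of $I$, or zero if there are none. Let
$\Y_I$ be generated by $(\Delta_jY,\sn_j,1_{\{\sn_j\ge1\}}\Delta_jJ^0)_{j\in I}$. Let $\G_I$ be
generated by $\Y_I$ and the values of $X$ at both ends of $I$. Define
\[
\cc_I=E[\bar\sC_I|\G_I],\qquad
\mathbb T_k=\sum_{j\in B_k}(\sA_j+\varphi_{j-1}\sB_j)+\sum_{I\subset B_k}\Phi_I\cc_I,\qquad
\mathbb T_0=-\frac{(gp_0)'}{p_0}(X_0).
\]
Note that $E|\mathbb T_0|=O(1)$.

\begin{lemma}\label{l:rep}
We have $E[\mathbb T_k|\F_{T_k}]=0$ for $k\ge1$, and
\[
\partial_\theta\log p^n_{\theta}\big|_{\theta=\tc}[\bu]
=E\Big[\sum_{k=0}^K\mathbb T_k\,\Big|\,(\Delta_jY)_j\Big].
\]
\end{lemma}

\begin{proof}
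The score is the conditional expectation of $\sum_j\sA_j$. The logarithmic derivative of
\eqref{joint} in $\gamma_i$ is $-\sC_i-\sum_{j>i}\sB_j$. For $i\in B_k$, the coefficient
$\varphi_i-\varphi_{i-1}$ depends only on the data, the marks and hidden variables up to time
$T_k$. It does not depend on $\gamma_i$. Integration in $\gamma_i$ shows that
\[
(\varphi_i-\varphi_{i-1})\Big(\sC_i+\sum_{j>i}\sB_j\Big)
\]
has conditional mean zero given the data. Integration in $X_0$ shows the same for
$\mathbb T_0+\varphi_0\sum_j\sB_j$. Adding these terms proves the formula with $\bar\sC_I$ in place
of $\cc_I$. The coefficients in block $k$ involve no later data. So the same integration, applied
to the conditional density of block $k$ given $\F_{T_k}$, proves the martingale property for this
version of $\mathbb T_k$.

Given the values of $X$ at all ends of cells, the increments in distinct cells are independent.
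Hence $\cc_I$ is also the conditional expectation of $\bar\sC_I$ given
$\F_{T_k}\vee\bigvee_{I'}\G_{I'}$. The data and $\Phi_I$ are measurable for this $\sigma$-field. We
may therefore replace $\bar\sC_I$ by $\cc_I$ in both assertions.
\end{proof}

\subsection{The score of one cell}

The variable $\bar\sC_I$ involves only the marks, and its variance is too large for our purpose.
Conditioning reduces it to the Gaussian location score of the total reconstruction error. For a
cell $I$ of block $k$, let $V_I=|I|\ep^2v(S_k)$.

\begin{lemma}\label{l:cell}
We have $E[\cc_I|\F_I]=0$, $\cc_I\prec n^{\delta_1/2}V_I^{-1/2}$, and, uniformly in $I$,
\[
E\Big[\Big(\cc_I+V_I^{-1}\sum_{j\in I}\tilde e_j\Big)^2\,\Big|\,\F_I\Big]=o(V_I^{-1}).
\]
\end{lemma}

\begin{proof}
Write $V=V_I$. Given the marks, (R1) gives
$\bar\sC_I\prec(\sn_Ih)^{-1/2}\approx n^{\delta_1/2}V^{-1/2}$. Conditional expectation preserves the
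corresponding moment bounds. By the Markov property $\cc_I=E[\bar\sC_I|\F_I\vee\G_I]$. This proves
the first two claims. From now on we condition on $\F_I$, and write $x$ for the initial state of
the cell.

\emph{Step 1: a law with observable volatility.} Let $P^\sharp$ be the law under which the jumps
are as before and $\Delta_jX$, given the past, is $N(0,hS_j^\sharp)$, where
\[
S_j^\sharp=S\Big(x+\sum_{i\in I,\,i<j}\psi_i\Big).
\]
Let $q=S(X_{t_{j-1}})/S_j^\sharp$. By the formula for $p_\theta$ and It\^o's formula, the conditional
Kullback--Leibler divergence of $P$ from $P^\sharp$ in step $j$ is
\[
\tfrac12(q-1-\log q)+O(h)\le C\Big\{\Big(\sum_{i\in I,\,i<j}e_i\Big)^2+h\Big\}.
\]
The total divergence is thus $\prec(|I|/h)(V+h)\prec\sm^{-2}$. By Pinsker's inequality,
\begin{equation}\label{tv}
\|P-P^\sharp\|_{\rm TV}\prec\sm^{-1}.
\end{equation}
Let $\sC^\sharp$ be the average of $-\Delta_jX/(hS_j^\sharp)+\gamma_j/(\sn_jh)$ over the marks. It is
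$\prec n^{\delta_1/2}V^{-1/2}$ under both laws. Under $P$, \eqref{ABC} gives
\begin{equation}\label{Csharp}
V^{1/2}(\bar\sC_I-\sC^\sharp)\prec V^{1/2}+V/\sqrt h\prec\ep .
\end{equation}

\emph{Step 2: the posterior under $P^\sharp$.} Under $P^\sharp$ we have $\psi_j\prec\sqrt h$, and its
conditional mean is $\prec h$ by the bound for odd functions in the proof of Lemma \ref{l:step}.
Hence $S^\sharp_j-S_k\prec\sqrt\tau$, and Lemma \ref{l:gauss} applies at every step.

Since $S_j^\sharp$ is $\Y_I$-measurable, the variables
$\eta_j=\Delta_jX-E^\sharp[\Delta_jX|\Y_I]$ are independent given $\Y_I$. They are also martingale
differences, and $\eta_j\prec\sqrt h$. Lemma \ref{l:gauss}(c) for $J^0$, applied on $\{\sn_j=0\}$,
and then for $J$, gives
\[
(1-o(1))h\ep^2v(S_k)\le E_{j-1}^\sharp[\eta_j^2]\le E_{j-1}^\sharp[e_j^2]=(1+o(1))h\ep^2v(S_k).
\]
By Pythagoras' theorem, $E^\sharp_{j-1}[(e_j-\eta_j)^2]=o(h\ep^2)$. Put $W=\sum_{j\in I}\eta_j$. The
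conditional means of the $e_j$ sum to $\Op(|I|\ep)$, so
\begin{equation}\label{We}
E^\sharp\Big[\Big(W-\sum_{j\in I}e_j\Big)^2\Big]=o(V).
\end{equation}
Note that $h/V\approx\sm\tau\le\sm^{-2}$. By (R1), $W$ and $\sum_Ie_j$ are $\prec V^{1/2}$. The
posterior variance $V^\sharp=\Var^\sharp(W|\Y_I)$ is a sum of adapted nonnegative terms $\prec h$
with compensator $(1+o(1))V$. Hence $V^\sharp=(1+o(1))V$ on an overwhelming event.

\emph{Step 3: Stein's method} \cite{St}. Condition also on $\Y_I$. Then the $\G_I$-measurable
variables are the functions of $W$. Split $W=W^1+W^0$ into the sums over marked and unmarked
steps. At a mark, $\Delta_jX+\gamma_j$ is known. So $\eta_j$ is Gaussian, with variance
$v_j=\{(hS_j^\sharp)^{-1}+(\sn_jh)^{-1}\}^{-1}\ge ch$, and the corresponding term of $\sC^\sharp$ is
$-\eta_j/v_j$. Let $V^1=\sum v_j\ge c\,\sn_Ih$.

For measurable $f$ with $|f|\le1$, put $\bar f(y)=E^\sharp[f(y+W^1)]$. Then
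$\|\bar f''\|_\infty\le1/V^1$. Gaussian integration by parts gives
\[
E^\sharp[\sC^\sharp f(W)]=-E^\sharp[\bar f'(W^0)],\qquad E^\sharp[W^1f(W)]=V^1E^\sharp[\bar f'(W^0)].
\]
Taylor expansion of $\bar f$ and $\bar f'$ at $W^0-\eta_j$, for each unmarked $j$, gives
\[
\big|E^\sharp[W^0\bar f(W^0)]-(V^\sharp-V^1)E^\sharp[\bar f'(W^0)]\big|
\le\frac3{2V^1}\sum_jE^\sharp|\eta_j|^3 .
\]
Thus $|E^\sharp[(\sC^\sharp+W/V^\sharp)f(W)]|\le2(V^1V^\sharp)^{-1}\sum_jE^\sharp|\eta_j|^3$. Now
remove the conditioning on $\Y_I$. The sum of third moments has expectation $\prec\sqrt h\,V$. So,
for every $\G_I$-measurable $f$ with $|f|\le1$,
\begin{equation}\label{steinbound}
V^{1/2}\big|E^\sharp[(\sC^\sharp-\Xi)f]\big|\prec n^{\delta_1}(h/V)^{1/2}\prec n^{\delta_1}\sm^{-1}.
\end{equation}
Here $\Xi=-W/V^\sharp$ on the $P^\sharp$-overwhelming event
$\{V^\sharp\ge V/2,\ |W|\le n^{\delta_1/2}V^{1/2}\}$, and $\Xi=0$ elsewhere.

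\emph{Step 4: return to $P$.} The variable $\Xi$ is $\G_I$-measurable and bounded by
$2n^{\delta_1/2}V^{-1/2}$. Changing the law changes an expectation by at most a constant times the
sum of the two $L^2$ norms times $\|P-P^\sharp\|_{\rm TV}^{1/2}$. Take
$f=\operatorname{sign}(\cc_I-\Xi)$. Then \eqref{tv}, \eqref{Csharp} and \eqref{steinbound} give
$V^{1/2}E|\cc_I-\Xi|\prec n^{\delta_1}\sm^{-1/2}$. Interpolation with the $L^4$ bound gives
\[
V^{1/2}\|\cc_I-\Xi\|_2\prec n^{2\delta_1/3}\sm^{-1/6}\approx n^{-\delta_0/10}.
\]
By Step 2, $VE^\sharp[(\Xi+V^{-1}\sum_Ie_j)^2]=o(1)$. Changing the law in this expectation costs
$\Op(n^{\delta_1}\sm^{-1/2})=o(1)$. Finally, centering changes $\sum_Ie_j$ by
$\Op(|I|\ep)=o(V^{1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{t:L1}}

\begin{lemma}\label{l:TM}
$E\big[(r_n\sum_{k=1}^K\mathbb T_k-M_n[\bu])^2\big]\to0$.
\end{lemma}

\begin{proof}
Both sums have martingale differences as terms. So it suffices to show, uniformly in $k$, that
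$\mathbb T_k-r_n^{-1}M_{n,k}[\bu]$ is $o(\sqrt\tau/r_n)$ in $L^2$. We measure errors relative to
$\sqrt\tau/r_n\approx\tau/\sqrt h\approx1/\ep$. Coefficients without argument are evaluated at
$X_{T_k}$. Put $\Phi_I^0=-g'\sigma\sqrt h\sum_{I'\ne I}\pi_{II'}\sum_{i\in I'}\xi_i$. By \eqref{pi} and
Lemma \ref{l:step},
\begin{equation}\label{Phi}
\Phi_I^0\prec\sqrt\tau,\qquad\Phi_I+\varpi_k/\sm-\Phi_I^0\prec(\ep+\sqrt\tau)\sqrt\tau .
\end{equation}

\emph{The first sum in $\mathbb T_k$.} By \eqref{ABC} and (R1),
$\sum_j(\sA_j-g(X_{t_{j-1}})\sB_j)\prec\sqrt\tau$, which is negligible. Let $\mathsf r_I(j)$ be the
fraction of the marks of $I$ that precede $j$. What remains is
\[
\sum_j\Big\{g(X_{t_{j-1}})-g(X_{T_k})+\varpi_k+\sum_I\Phi_I\mathsf r_I(j)\Big\}\sB_j .
\]
The $\Phi_I$ are not adapted. However, there are only $\sm$ of them, and each multiplies a sum that
is a martingale given the marks. We bound these products one by one. By \eqref{mismatch}, the terms
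containing $\varpi_k$ have relative size $\Op(1/\sm)$. Next, replace $\sB_j$ by $aH_j/2$,
$\Phi_I+\varpi_k/\sm$ by $\Phi_I^0$, and $g(X_{t_{j-1}})-g(X_{T_k})$ by
$g'\sigma\sqrt h\sum_{i<j}\xi_i$. The relative error is $\Op(\sm(\ep+\sqrt\tau))$. We obtain
\[
\frac{ag'\sigma\sqrt h}2\sum_{i,j}k_{ji}\xi_iH_j,\qquad
k_{ji}=1_{\{i<j\}}-\sum_{I\ne I(i)}\pi_{I,I(i)}\mathsf r_I(j),
\]
where $I(i)$ is the cell of $i$. Since $E[\xi_jH_j]=0$, the diagonal contributes $\Op(\sqrt\tau)$.
The Neumann Green function satisfies
\[
\partial_tG^+(t,s)=\kappa^2\int_0^tG^+(t',s)\,dt'-1_{\{s<t\}} .
\]
Hence $k_{ji}=-\partial_tG^+(t_j,t_i)+\Op(1/\sm)$ for $i\ne j$. The marks are independent of $w$. By
(R3) and \eqref{G2}, we may replace $k_{ji}$ by $-G'(t_j-t_i)$. This gives the part of \eqref{M}
involving $H_j$.

\emph{The second sum.} By Lemma \ref{l:cell}, (R1) and \eqref{mismatch}, the term
$\sm^{-1}\varpi_k\sum_I\cc_I$ has relative size $\Op(n^{\delta_1/2}/\sm)$. By \eqref{Phi}, replacing
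the rest of $\Phi_I$ by $\Phi^0_I$ has relative cost $\Op(\sm^{3/2}n^{\delta_1/2}(\ep+\sqrt\tau))$.
This tends to zero by \eqref{small}.

The sum $\sum_I\Phi_I^0\cc_I$ is an off-diagonal double sum over cells, and
$\sum\pi_{II'}^2\le C\kappa_n\tau$ by \eqref{pi}. Replace $\cc_I$ by $-V_I^{-1}\sum_I\tilde e_j$. By
(R3) and Lemma \ref{l:cell}, the error has second moment
\[
O(\kappa_n\tau)\cdot\frac\tau\sm\cdot o\Big(\frac\sm{\tau\ep^2}\Big)=o(\tau/r_n^2).
\]
We are left with
\[
g'\sigma\sqrt h\sum_{I(i)\ne I(j)}\frac{\pi_{I(j)I(i)}}{V_{I(j)}}\,\xi_i\tilde e_j,\qquad
\frac{\pi_{I(j)I(i)}}{V_{I(j)}}=\frac{a^2}{2h}\big\{G^+(t_j,t_i)+O(\tau/\sm)\big\}.
\]
By (R3), including the pairs $i\ne j$ in a common cell has relative cost $\Op(\sm^{-1/2})$. By (R3)
and \eqref{G2}, we may replace the braces by $G(t_j-t_i)$. This gives the remaining part of
\eqref{M}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:L1}]
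Let $\theta_t=\theta^*+tr_n\bu$ and $\mathcal E=\{|\Delta_n|+|\Gamma_n|\le C\}$. By \eqref{joint} and
Fubini's theorem, $t\mapsto p^n_{\theta_t}$ is absolutely continuous at almost every data point.
Differentiate $p^n_{\theta_t}\exp(-t\Delta_n[\bu]+t^2\Gamma_n[\bu^{\otimes2}]/2)$ in $t$. By Lemma
\ref{l:rep} and Jensen's inequality, the integral in \eqref{L1} is at most a constant times
\[
\int_0^1E_{\theta_t}\Big[1_{\mathcal E}\Big|r_n\sum_{k=0}^K\mathbb T_k
-\Delta_n[\bu]+t\Gamma_n[\bu^{\otimes2}]\Big|\Big]dt ,
\]
where $\mathbb T_k$ is formed with $\tc=\theta_t$. By Lemma \ref{l:TM}, we may replace
$r_n\sum\mathbb T_k$ by $M_n[\bu]$. Theorem \ref{t:exp} gives $\Delta_n=M_n+t\Gamma_n[\bu]+o_p(1)$
under $\theta_t$. On $\mathcal E$ this remainder is bounded in $L^2$, so it tends to zero in $L^1$.
The estimates are uniform in $t$, because the sequence $\tc$ was arbitrary.
\end{proof}

\section{Efficient multi-step estimator}\label{s:est}

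It remains to estimate $\rho_n$ with error $o_p(r_n)$. By \eqref{stein} and Lemma \ref{l:aux}, the
reconstruction error has variance approximately $\rho_n+\hat m_k+2S_k\hat p_k$ per unit time. By
Lemma \ref{l:y}, this error is visible in the residuals. For $j\in B_k$ let
$\varsigma_j=\sin(\pi(t_j-T_k)/\tau_k)$ and $\nabla\varsigma_j=\varsigma_{j-1}-\varsigma_j$. Define
\[
\mathbb R_n(\theta,\rho)=\frac1{1-\tau_1}\sum_{k\ge2}
\Big\{2\sum_{i\ne j\in B_k}\nabla\varsigma_i\nabla\varsigma_j\,y_iy_j-\tau_k(\hat m_k+2s_k\hat p_k)\Big\}.
\]
This is a local spectral statistic in the manner of Rei\ss\ \cite{Re}, applied to the residuals.

Let $\bar X_k=\sum_{l=2}^{k-1}\sum_{j\in B_l}\psi_j$. Let $(\theta^{(0)},x^{(0)})$ be a measurable
minimizer over $\bar\Theta\times\mathcal X_0$ of
\begin{equation}\label{ls}
\sum_{k\ge2}\tau_k\big\{\hat S_k-S(x+\bar X_k,\theta)\big\}^2 .
\end{equation}
Starting from $\theta^{(0)}$ and $\rho^{(0)}=0$, iterate
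\begin{equation}\label{iter}
\rho^{(l+1)}=\mathbb R_n(\theta^{(l)},\rho^{(l)}),\qquad
\theta^{(l+1)}=\theta^{(l)}+(\mathbb I_n^{-1}\mathbb U_n)(\theta^{(l)},\rho^{(l+1)}).
\end{equation}
We denote by $(\hat\theta_n,\hat\rho_n)$ the result of $\lceil\log n\rceil$ steps. Finally, let
$\hat{\mathbb V}_n=\mathbb V_n(\hat\rho_n)$, where
\[
\mathbb V_n(\rho)=h\sum_{j\in B_1}\psi_{\log n}(Z_j)^2
+\sum_{k\ge2}\Big\{\sum_{j\in B_k}\psi_j^2-\tau_k(\rho+\hat m_k)\Big\}.
\]

\begin{lemma}\label{l:rho}
For every $\delta>0$:
\begin{description}
\item[(a)] $\mathbb R_n(\theta,\rho)-\rho_n=O_p(n^\delta)(\ep+\sd)(r_n+\sd)$, uniformly in
$\sd\le n^{-c_1}$.
\item[(b)] $\mathbb V_n(\rho_n)-\sum_j(\Delta_jX)^2=O_p(n^\delta\ep r_n)$.
\item[(c)] $\max_{k\ge2}\big(|X_0+\bar X_k-X_{T_k}|+|\hat S_k-S_k|\big)=O_p(n^{-c})$.
\end{description}
\end{lemma}

\begin{proof}
(a) Make the modifications of Section \ref{s:proofexp}, and use (R2) for uniformity. The martingale
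differences $\nu_j=\nabla\varsigma_jf_{j-1}\vartheta_j+\varsigma_j\tilde e_j$ have conditional
variances $\prec h\ep^2$, because $|\nabla\varsigma_j|\le Ch/\tau$. Lemma \ref{l:y} and summation by
parts give
\[
\sum_j\nabla\varsigma_jy_j=\sum_j\nu_j+\Op\big(\sqrt\tau(r_n+\sd)\big),\qquad\sum_j\nu_j\prec\ep\sqrt\tau .
\]
Thus, up to $\Op(\tau(\ep+\sd)(r_n+\sd))$, the double sum in $\mathbb R_n$ equals
\[
\sum_{i\ne j}\nu_i\nu_j+\sum_j\varsigma_j^2\tilde e_j^2
+2\sum_j\varsigma_j\nabla\varsigma_jf_{j-1}\vartheta_j\tilde e_j
+\sum_j(\nabla\varsigma_j)^2(f_{j-1}^2\vartheta_j^2-y_j^2).
\]
The first term is a martingale difference in $k$ of size $\Op(\ep^2\tau)$. Its sum over $k$ is
$\prec\ep^2\sqrt\tau\approx\ep r_n$. For the second, use $h\sum_j\varsigma_j^2=\tau_k/2$,
\eqref{stein}, and Lemmas \ref{l:aux} and \ref{l:step}. It equals
\[
\tfrac12\tau_k(\rho_n+\hat m_k+2s_k\hat p_k)+\Op\big(\tau\ep(r_n+\sd)\big),
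\]
its martingale part being $\prec\sqrt h\,\ep\sqrt\tau\approx\tau\ep r_n$. Lemma \ref{l:step} gives
$E_{j-1}[\vartheta_j\tilde e_j]\prec h$, so the third term is
$\prec h+h\ep/\sqrt\tau\prec\tau\ep r_n$. By Lemma \ref{l:y}, the fourth is
$\prec(h/\tau)(n^{-1/4}+\sd)\prec\tau\ep(r_n+\sd)$. Summing over $k$ proves (a).

(b) We have $\psi_j^2-(\Delta_jX)^2=e_j^2-2e_j\Delta_jX$. For $k\ge2$ its conditional mean is
$h(\rho_n+\hat m_k)+\Op(h\ep r_n)$. The martingale part of the sum is $\prec\sqrt h\,\ep\le\ep r_n$.
On $B_1$ the same calculation with the threshold $\log n$ gives conditional means
$\prec h\ep^2$. Their sum is $\prec\tau\ep^2\prec\ep r_n$.

(c) The first difference is $\prec\sqrt\tau+\ep$ by Lemma \ref{l:step} and (R1). For the second, use
Lemma \ref{l:aux}.
\end{proof}

\section{Localization}\label{s:loc}

We now remove Condition [B], keeping $\bar N$ deterministic at first.

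\begin{proposition}\label{p:loc}
Under {\rm[H1]} and {\rm[H2]}, Theorem \ref{t:L1} remains valid. So do Theorem \ref{t:exp} and Lemma
\ref{l:rho} for $\tc=\theta^*$, with $\Delta_n$ in place of $M_n$. Moreover,
$\Delta_n\to^{d_s}\Gamma^{1/2}\zeta$.
\end{proposition}

\begin{proof}
First let $S$ satisfy [B], and let the drift be any bounded Lipschitz function. By Girsanov's
theorem, this model is obtained from that of [B] by a density $\mathcal Z_\theta$ on the common
probability space. Moreover $\mathcal Z_\theta\to\mathcal Z_{\theta^*}$ in $L^1$ as
$\theta\to\theta^*$. Bounds in probability and stable convergence under $\theta^*$ are preserved.

To transfer \eqref{L1}, approximate $\mathcal Z_{\theta^*}$ within $\eta$ in $L^1$ by a bounded
continuous function of finitely many values $X_t$. In this function, replace each $X_t$ by the
solution $x$ of $S(x,\theta^*)=\hat S_k$ for the nearest block $k\ge2$. By Lemma \ref{l:aux}, this
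gives a bounded statistic $\hat{\mathcal Z}_n$ within $\eta+o(1)$ of $\mathcal Z_\theta$ in $L^1$,
for both $\theta=\theta^*$ and $\theta=\theta^*+r_n\bu_n$. The two new densities of the data are
therefore within $\eta+o(1)$ of $\hat{\mathcal Z}_np^n_\theta$ in $L^1$. The exponential in
\eqref{L1} is bounded on the domain of integration. Hence the new integral is $O(\eta)+o(1)$, and we
let $\eta\to0$.

Now let $S$ satisfy [H1], and fix $R_0$ with $\mathcal X_0\subset[-R_0,R_0]$. Let $S_0$ agree with
$S(\cdot,\theta^*)$ on $[-R_0-3,R_0+3]$. Choose it bounded with all derivatives, bounded away from
zero, and with $S_0'\ne0$. For $\theta$ near $\theta^*$ and $|x|\le R_0+2$, define $x_\theta$ by
$S_0(x_\theta)=S(x,\theta)$. Put
\[
\Upsilon(x,\theta)=x+\chi(|x|-R_0-1)(x_\theta-x),\qquad S^{R_0}=S_0\circ\Upsilon .
\]
On a small ball around $\theta^*$ we have $\partial_x\Upsilon\ge1/2$. So $S^{R_0}$ satisfies the
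conditions on $S$ in [B], with $g=\partial_\theta\Upsilon/\partial_x\Upsilon$. It equals $S$ for
$|x|\le R_0+1$. Cut off $b$ outside the same interval.

The original and modified processes coincide unless $X$ leaves $[-R_0,R_0]$. Under $\theta^*$ and
under $\theta^*+r_n\bu_n$, the upper limit of the probability of that event tends to zero as
$R_0\to\infty$. Outside it, the statistics in question coincide with probability tending to one.
Letting $R_0\to\infty$ proves every assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lamn}]
Fix any deterministic $\bar N$ as in [B]. The convergence of $\Delta_n$ and $\Gamma_n$ follows from
Proposition \ref{p:loc}. These statistics are therefore tight, and \eqref{L1} with Markov's
inequality gives the expansion of the likelihood ratio.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:est} and \ref{t:iv}]
Suppose first that $\bar N$ is deterministic. By Lemma \ref{l:rho}(c), the criterion \eqref{ls} is
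$O_p(n^{-2c})$ at $(\theta^*,X_0)$, and hence at its minimizer. Its square root differs from the
square root of the numerator in [H3] by $O_p(n^{-c})$, uniformly in $(\theta,x)$. Thus
$\theta^{(0)}-\theta^*=O_p(n^{-c})$. Also $\rho_n\prec\ep^2$. For small $c_1$, the iteration
therefore starts in $\{\sd\le n^{-c_1}/2\}$ with probability tending to one.

Let $d_l=r_n^{-1}(|\theta^{(l)}-\theta^*|+|\rho^{(l)}-\rho_n|)$. Apply Lemma \ref{l:rho}(a) and then
Theorem \ref{t:exp}, with small $\delta$. As long as $r_nd_l\le n^{-c_1}/2$,
\begin{align*}
r_n^{-1}|\rho^{(l+1)}-\rho_n|&=O_p(n^{-c})(1+d_l),\\
r_n^{-1}(\theta^{(l+1)}-\theta^*)&=\Gamma^{-1}\Delta_n+o_p(1)(1+d_l),
\end{align*}
uniformly in $l$. So $d_{l+1}\le|\Gamma^{-1}\Delta_n|+o_p(1)(1+d_l)$. With probability tending to
one, the iterates stay in the neighborhood. Since $d_0\le n$, we get $d_l=O_p(1)$ at
$l=\lceil\log n\rceil-1$. The last step gives
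\begin{equation}\label{final}
r_n^{-1}(\hat\theta_n-\theta^*)=\Gamma^{-1}\Delta_n+o_p(1),\qquad
\hat\rho_n-\rho_n=O_p(n^\delta\ep r_n).
\end{equation}

Now let $\bar N$ be the statistic. With probability tending to one,
$N_n\in[n^{\beta/2}e^{-\ell},n^{\beta/2}]$. Then $\bar N$ takes one of two deterministic values, both
allowed in [B]. The two corresponding sequences $\Delta_n$ appear in expansions of the same
likelihood ratios, so they differ by $o_p(1)$. Hence \eqref{final} holds for the actual estimator.

By Theorem \ref{t:lamn} and Le Cam's third lemma, $r_n^{-1}(\hat\theta_n-\theta_n)$ converges in law
to $\Gamma^{-1/2}\zeta$ under $\theta_n=\theta^*+r_n\bu_n$, for every bounded sequence $(\bu_n)$.
This gives equality in \eqref{minimax} and proves Theorem \ref{t:est}.

Finally, $\ep r_n\approx n^{-1+3\beta/8}$. The bound in Theorem \ref{t:iv} follows from
\eqref{final} and Lemma \ref{l:rho}(b). For $\beta<4/3$ it is $o_p(n^{-1/2})$, and the central limit
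theorem for the realized variance of $X$ \cite[Theorem 5.4.2]{JP} applies.
\end{proof}

\section{Further topics and future work}\label{s:further}

Our proofs use monotonicity of the volatility function. At a zero of $\partial_xS$, the function
$g$ may have a pole and \eqref{Gamma} may diverge. We have not determined the rate in that case.
We have also not treated a multi-dimensional state, small jumps that are asymmetric at leading
order, or a state with jumps of its own.

If $X_0$ is observed, the limit law in Theorem \ref{t:est} still holds, since the estimator does not
use $X_0$. The lower bound is not claimed for that experiment. We expect the first block to
contribute an additional term to the Fisher information.

The results are asymptotic, and several remainders vanish only logarithmically. We have made no
numerical study. Convergence of moments, as obtained in \cite{IY} for an observed state, also
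remains open.

\end{document}
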